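# A Short Proof of On-Sample Convergence for Boosted Policies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem on PolicyBoost, due to Yu, Hou, Da and Qian, bounds the number of functional gradient steps needed for the observed best action to reach probability $1-\varepsilon$. This paper gives a short convergence proof that follows a single number, the probability of missing that action. The published bound cannot be proved verbatim, because it is false for every number of actions $n\ge2$. We prove it with an extra factor $2$ for $n\ge3$, which is best possible, and $8/3$ for $n=2$. The result covers all step sizes and the whole published range of $\varepsilon$. It uses a sign condition that is implicit in the published proof and cannot be dropped.

**Keywords:** Functional gradient, boosting, softmax policy, convergence rate

## 1. INTRODUCTION

A policy gradient method moves probability toward actions that have paid well. On a fixed sample of trajectories, the speed of this movement determines how soon the policy fits the sample, and hence how soon it may overfit.

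Yu, Hou, Da and Qian [7] studied this speed for the functional gradient behind their PolicyBoost algorithm. Consider $n$ actions, $m$ trajectories, a step size $\eta$ and a reward margin $\delta$. Their Theorem 1 asserts that, for every $\varepsilon\in(0,1/n]$, the observed best action reaches probability $1-\varepsilon$ within

$$\Big\lceil \frac{m}{\eta\delta}\,B(\varepsilon)\Big\rceil \text{ iterations},\qquad B(\varepsilon)=\frac{\ln\big(n(1-\varepsilon)\big)}{\varepsilon(1-\varepsilon)}. \tag{1}$$

Their argument is the only one we know for this update. It orders the action probabilities by induction, estimates the gradient differences in a second calculation, unrolls the potential gaps under a stopping assumption, and converts the gaps into a probability. The conversion is incorrect, and (1) itself fails.

In this paper, we prove one inequality for a single step and add it up. Both parts rest on the same fact about the parabola $x(1-x)$. The resulting theorem gives (1) with its constant corrected and its dependence on every parameter unchanged. It also implies the bound obtained by repairing the published conversion, which carries an additional $\ln(1/\varepsilon)$.

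Section 2 reviews earlier work, and Section 3 contains the proof. Section 4 shows that the corrections are necessary, and Section 5 concludes.

## 2. BACKGROUND

### 2.1 Softmax Policy Gradient

For the usual softmax policy gradient, Mei et al. [4] obtained an $O(1/t)$ rate from smoothness and a Łojasiewicz inequality. They also showed that the best arm of a bandit gains probability at every step after a uniform start. Walton [6] gave a short argument in continuous time, and Liu, Li and Wei [3] treated arbitrary constant step sizes. These results concern a different update from that of [7], and we do not use them.

### 2.2 From Progress to Running Time

A standard way to bound a running time is to integrate the reciprocal of a monotone lower bound on the progress per step. The idea appears in Karp, Upfal and Wigderson [2] and in the variable drift theorem [1]. Our summation is a deterministic instance of it, proved directly. Measuring progress by log-odds is also familiar; see Rad et al. [5] for a use in continuous-time policy dynamics.

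### 2.3 The PolicyBoost Bound

The proof in [7] ends once the potential of the best action exceeds every other by $\ln(n(1-\varepsilon))$. At $\varepsilon=1/n$, this guarantees only probability $1/2$. The gap actually needed is $\ln\frac{(n-1)(1-\varepsilon)}{\varepsilon}$. A direct repair therefore replaces $B$ by

$$B_{\rm rep}(\varepsilon)=\frac{1}{\varepsilon(1-\varepsilon)}\ln\frac{(n-1)(1-\varepsilon)}{\varepsilon},$$

and loses the claimed order $1/\varepsilon$. The one-step gradient estimate, Lemma 1 of [7], is correct under the sign condition stated below. That estimate is due to those authors, and we reprove it within our Lemma 1.

## 3. THE SHORT PROOF

### 3.1 Functional Gradient

We work in the setting of [7, Section 3.2]. Fix trajectories $\boldsymbol\tau_1,\dots,\boldsymbol\tau_m$ with rewards $R(\boldsymbol\tau_i)$. Fix an observed state $\boldsymbol s$ with actions $a_1,\dots,a_n$, where $n\ge2$, and possible successors $\boldsymbol s_1,\dots,\boldsymbol s_l$. Let $\Psi_{t,k}$ be the potential of $a_k$ after $t$ iterations, and put

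$$\alpha_k^t=\frac{e^{\Psi_{t,k}}}{\sum_i e^{\Psi_{t,i}}},\qquad \beta_{kj}=p(\boldsymbol s_j\mid \boldsymbol s,a_k),$$

$$\gamma_j^t=\sum_k\alpha_k^t\beta_{kj}\in(0,1],\qquad c_{kj}=\beta_{kj}\sum_{i:\,\boldsymbol s_j\in\boldsymbol\tau_i}R(\boldsymbol\tau_i).$$

Write $u(x)=x(1-x)$. The potentials start equal and, for a step size $\eta>0$, evolve by

$$\Psi_{t+1,k}=\Psi_{t,k}+\frac\eta m\,u(\alpha_k^t)\sum_j\frac{c_{kj}}{\gamma_j^t}. \tag{2}$$

The *observed best action* $a_{k^*}$ satisfies $c_{k^*j}\ge c_{kj}$ for all $k,j$, and has margin

$$\delta=\min_{k\ne k^*}\sum_j(c_{k^*j}-c_{kj})>0.$$

We assume the *sign condition* $c_{kj}\ge0$. It holds when rewards are nonnegative. It also holds when all $c_{k^*j}>0$, which is how Section 3.3 of [7] describes the scope of the theorem. The proof of Lemma 1 in [7] uses nonnegativity without stating it.

Let

$$h=\frac{\eta\delta}{m},\qquad q_t=1-\alpha_{k^*}^t,\qquad L_t=\ln\frac{1-q_t}{q_t}.$$

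Thus $q_t$ is the probability of missing the best action, and $q_0=1-1/n$. Since $u(x)-u(y)=(x-y)(1-y-x)$, we have

$$y\le x\le 1-y\quad\Longrightarrow\quad u(x)\ge u(y). \tag{3}$$

### 3.2 On-Sample Convergence

**Lemma 1**
For every $t\ge0$, we have $L_{t+1}-L_t\ge h\,u(q_t)$.

*Proof.* Suppose $a_{k^*}$ is a most probable action at time $t$, as it is at time $0$. For $k\ne k^*$ we have $\alpha_k^t\le\alpha_{k^*}^t\le1-\alpha_k^t$, so (3) gives $u(\alpha_k^t)\le u(\alpha_{k^*}^t)=u(q_t)$. By (2) and the sign condition, the next step raises the gap $\Psi_{t,k^*}-\Psi_{t,k}$ by at least

$$\frac\eta m\,u(q_t)\sum_j\frac{c_{k^*j}-c_{kj}}{\gamma_j^t}\ \ge\ h\,u(q_t).$$

Hence $a_{k^*}$ stays most probable, and the estimate holds for all $t$. Apply it to each term of $e^{-L_t}=\sum_{k\ne k^*}e^{\Psi_{t,k}-\Psi_{t,k^*}}$. ■

**Theorem 1**
For any $\varepsilon\in(0,1-1/n]$, we have $\alpha_{k^*}^t\ge1-\varepsilon$ at every iteration $t\ge H(\varepsilon)/h$, where

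$$H(\varepsilon)=\int_\varepsilon^{1-1/n}\frac{\mathrm dx}{u(x)\,u(\min\{x,1/n\})}.$$

*Proof.* By Lemma 1, $q_t$ decreases from $1-1/n$. For $0<x\le q_t$, (3) therefore gives $u(\min\{x,1/n\})\le u(q_t)$. Since $1/u(x)$ is the derivative of $\ln\frac{x}{1-x}$,

$$H(q_{t+1})-H(q_t)\ \ge\ \frac1{u(q_t)}\int_{q_{t+1}}^{q_t}\frac{\mathrm dx}{u(x)}\ =\ \frac{L_{t+1}-L_t}{u(q_t)}\ \ge\ h.$$

Summing from $H(q_0)=0$ gives $H(q_t)\ge ht$. As $H$ is strictly decreasing, $ht\ge H(\varepsilon)$ forces $q_t\le\varepsilon$. ■

### 3.3 Recovering the Published Form

**Corollary 1**
Let $C_n=2$ for $n\ge3$, and let $C_2=8/3$. For any $\varepsilon\in(0,1/n]$, we have $\alpha_{k^*}^t\ge1-\varepsilon$ at every iteration

$$t\ \ge\ \Big\lceil C_n\,\frac{m\ln\big(n(1-\varepsilon)\big)}{\eta\,\varepsilon(1-\varepsilon)\,\delta}\Big\rceil .$$

*Proof.* We show that $H\le C_nB$ on $(0,1/n]$. At the right endpoint,

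$$H(1/n)=\frac{2\ln(n-1)}{u(1/n)}=2B(1/n). \tag{4}$$

On the interval, $-H'=1/u^2$ and $-B'=\kappa/u^2$, where

$$\kappa(x)=x+(1-2x)\ln\big(n(1-x)\big).$$

So it suffices to check that $\kappa\ge1/C_n$. For $n\ge3$, the logarithm is at least $\ln2>1/2$, which gives $\kappa\ge1/2$. For $n=2$, put $z=1-2x\in[0,1)$. Then $\ln(1+z)\ge z/2$ gives $\kappa\ge(1-z+z^2)/2\ge3/8$. ■

Two further comparisons can be read off the definition of $H$.

- For $\varepsilon\le1/n$, the factor $u(\min\{x,1/n\})$ is at least $u(\varepsilon)$. Hence $H(\varepsilon)\le B_{\rm rep}(\varepsilon)$, and Theorem 1 contains the repaired theorem of Section 2.3 with no loss of constant.
- As $\varepsilon\to0$, we have $\varepsilon H(\varepsilon)\to1$ and $\varepsilon B(\varepsilon)\to\ln n$. Hence (1) holds verbatim for each $n\ge3$ and all sufficiently small $\varepsilon$.

## 4. EXAMPLES

The proof is now complete, and this section only explains why the statement had to change. In each example, $\boldsymbol s$ has two terminal successors $\boldsymbol s_1,\boldsymbol s_2$. The sample has $m=n$ trajectories, one per action, all ending in $\boldsymbol s_1$ with reward $R$. Thus $c_{k1}=nR\beta_{k1}$ and $c_{k2}=0$, and (2) becomes

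$$\Psi_{t+1,k}-\Psi_{t,k}=\eta R\,\beta_{k1}\,u(\alpha_k^t)/\gamma_1^t. \tag{5}$$

All actions other than $a_{k^*}$ will have the same transition probabilities. Their potentials then stay equal, and $L_t$ changes by exactly the change in their common gap.

### 4.1 Necessity of the Constant

**Proposition 1**
Suppose that $n\ge3$ and $\varepsilon=1/n$, or that $n=2$ and $0<\varepsilon<1/2$. For every $K\in(0,H(\varepsilon))$, there is an instance with positive rewards in which $\alpha_{k^*}^t<1-\varepsilon$ for all $t\le\lceil K/h\rceil$.

*Proof.* Choose $\theta$ with $K/H(\varepsilon)<\theta<1$. Set $\beta_{k^*1}=1$, and $\beta_{k1}=\theta$ for $k\ne k^*$. Then $\gamma_1^t\ge\theta$. For any $\eta$, the choice of $R>0$ lets $h=\eta R(1-\theta)$ take any positive value.

For $n\ge3$, take $h=K$, so that only one step is allowed. By (5) and (4),

$$L_1-L_0\le K\,u(1/n)/\theta<2\ln(n-1).$$

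Since $L_0=-\ln(n-1)$, we get $L_1<\ln(n-1)$. Hence $q_0>q_1>1/n$.

For $n=2$, both actions have the same value of $u$, so

$$\Delta_t:=L_{t+1}-L_t\le h\,u(q_t)/\theta\le h/(4\theta).$$

From $|(\ln u)'|\le1/u$ we get $u(x)\ge e^{-\Delta_t}u(q_t)$ on $[q_{t+1},q_t]$. Consequently,

$$H(q_{t+1})-H(q_t)=\int_{q_{t+1}}^{q_t}\frac{\mathrm dx}{u(x)^2}\le\frac{e^{\Delta_t}\Delta_t}{u(q_t)}\le\frac h\theta\,e^{h/(4\theta)}.$$

For $t\le\lceil K/h\rceil$, this yields $H(q_t)\le(K+h)e^{h/(4\theta)}/\theta$. For all sufficiently small $h$, the right side is below $H(\varepsilon)$, so $q_t>\varepsilon$. ■

By (4), the factor $2$ in Corollary 1 is optimal for every $n\ge3$. For $n=2$, we have $H(1/4)=\frac83+2\ln3$ and $B(1/4)=\frac{16}3\ln\frac32$, so any valid factor exceeds $2.24$. In particular, (1) fails for every $n\ge2$.

For a numerical instance, take $n=3$, $\varepsilon=1/3$, $\theta=0.9$, $\eta=0.1$ and $R=320$. Then $h=3.2>B(1/3)\approx3.12$, so (1) promises probability $2/3$ after one step. The gap after that step is $16/21$, and the probability is about $0.517$.

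The expression printed in [7] is "$\ln n(1-\varepsilon)$". Reading it as $(1-\varepsilon)\ln n$ does not rescue the claim. That reading gives $K=(\ln n)/\varepsilon$, and Proposition 1 still applies: $n\ln n<H(1/n)$ for $n\ge3$, and $4\ln2<H(1/4)$ for $n=2$.

### 4.2 Necessity of a Sign Condition

Take $n=3$, $R=-1$, $\beta_{k^*1}=3/4$, and $\beta_{k1}=1$ for $k\ne k^*$. Then $a_{k^*}$ is the observed best action, with $\delta=3/4$. Writing $p=\alpha_{k^*}^t$, equation (5) gives

$$L_{t+1}-L_t=\eta\,\frac{(1-p)(1-2p)}{4-p}.$$

If $L_t<0$, then $0<1-2p=\tanh(-L_t/2)\le-L_t/2$, and so $L_{t+1}\le(1-\eta/8)L_t$. Since $L_0=-\ln2$, every step size $\eta<8$ keeps $L_t$ negative forever. The observed best action never reaches probability $1/2$.

## 5. CONCLUSION

In this paper, on-sample convergence of the PolicyBoost gradient was reduced to the inequality $H(q_{t+1})-H(q_t)\ge\eta\delta/m$. It yields the published iteration bound with a corrected constant, which is optimal for three or more actions. Like the original theorem, it concerns exact gradient values on a fixed sample. A natural next step is to allow for the regression error of the base learner.
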